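# An Approximation Scheme with Overtime for Bin-Packing with Sigmoid Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract—** The hybrid bin-packing problem asks for the fewest operators among whom tasks with sigmoid utilities can be divided so that each operator, maximizing her total utility, serves all of her tasks. We allow shifts to be lengthened by a factor $1+\varepsilon$. Suppose that serving a task means carrying it at least to its inflection point, and that the utilities have uniformly diminishing returns. The latter holds for the drift-diffusion model and for Pew's model with offset bounded away from zero. For each fixed $\varepsilon>0$, we then give a polynomial-time algorithm that uses at most $1+\varepsilon$ times the optimal number of operators for the original shift. Unless P = NP, neither the overtime nor the condition on the utilities can be dropped. If any non-zero time counts as service and the sigmoids are arbitrary, then the approximation threshold under small overtime is exactly 2. Both algorithms rest on a scheme, with capacity augmentation, for vector bin-packing with items that grow after their release.

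## I. INTRODUCTION

The accuracy of a human decision is commonly modeled as a sigmoid function of the time spent on it [3], [4]. An overloaded operator therefore does best to abandon some of her tasks. A supervisor who needs every task examined must hire enough operators, and group the tasks well enough, that no operator gains by doing so.

Srivastava and Bullo [1] formulated this question as the hybrid bin-packing problem; see also [2]. They analyzed a next-fit algorithm. The factor of optimality in [1] depends on the utilities, and it grows without bound with the spread of the task weights. We know of no published guarantee that is independent of the instance. The difficulty is that a task has no fixed size. A valuable task expands when it is placed beside a cheap one, and it may push the cheap one out.

For items of fixed size, approximation schemes are known for bin-packing [6] and, with enlarged bins, for vector packing [7]. The problem closest to ours is bin-packing with time windows, for which Chen et al. [8] give constant-factor algorithms. Nonner [9] and Chen [10] give schemes for related interval problems in which a bin holds a bounded number of items at a time. The scheme in [10] also separates short-range from long-range interactions. In our problem a bin may hold any number of items, and each item has its own growth curve.

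We read the marginal value of an operator's time as a clock. As this value falls, a task first becomes worth doing and then demands more and more time. The contributions of this paper are as follows.

i) For utilities with uniformly diminishing returns, we give a $(1+\varepsilon)$-approximation with shifts longer by a factor $1+\varepsilon$. Each task may require any amount of time at or beyond its inflection point. Weights and time scales are unrestricted, and the operators optimize exactly (Theorem 10).

ii) For arbitrary sigmoids, when any non-zero time counts as service, we obtain a factor $2+\varepsilon$ with the same overtime (Theorem 11). No constant below 2 is possible unless P = NP, even with shifts longer by a third (Theorem 12).

iii) We show that, unless P = NP, the scheme in i) exists neither without overtime nor for arbitrary sigmoids (Theorem 12).

iv) We give a $(1+\varepsilon)$-approximation, with capacity $1+\varepsilon$ and no additive term, for packing growing vectors of fixed dimension (Theorem 7). This includes bin-packing with time windows.

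We use the shifting idea of [11], the grouping of small vectors by direction as in [12], and the rounding theorem of [13]. The running times are polynomial for fixed $\varepsilon$, but the exponents are very large.

Section II contains preliminaries, and Section III studies a single operator. Section IV treats growing items, and Section V applies the result to hybrid bin-packing. Section VI proves the lower bounds, and Section VII concludes.

## II. PRELIMINARIES

### A. Sigmoid functions

A continuously differentiable $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is *sigmoid* with inflection point $t^{\inf}>0$ if $f'(0)\ge0$, and $f'$ increases strictly on $[0,t^{\inf}]$ and then decreases strictly to $0$. We absorb weights into $f$ and subtract a constant so that $f(0)=0$.

The *demand* $d(p)$ at penalty rate $p>0$ is the solution $t\ge t^{\inf}$ of $f'(t)=p$. If there is none, we set $d(p)=t^{\inf}$. The demand is continuous and non-increasing, and it tends to infinity as $p\to0$.

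The *critical penalty rate* is $\psi=\max_{t>0}f(t)/t$. For $p\le\psi$, the function $f(t)-pt$ is maximized at $d(p)$, and its only other possible maximizer is $0$ [1, Lemma 1].

### B. Human performance models

**Definition 1 (Uniformly diminishing returns):** A family of sigmoid functions has *uniformly diminishing returns* if for every $\varepsilon>0$ there is $\eta\in(0,1)$ such that each member satisfies
$$f'((1+\varepsilon)t)\le(1-\eta)f'(t)\qquad\text{for all }t\ge t^{\inf}.$$

This condition is invariant under scaling either axis. Since $f'(d(p))\le p$, it implies
$$d((1-\eta)p)\le(1+\varepsilon)\,d(p)\qquad\text{for all }p>0.\tag{1}$$

**Lemma 2 (Standard models):** The following families, with arbitrary positive weights, have uniformly diminishing returns:

i) Pew's model $1/(1+e^{-(at-b)})$, with $a>0$ and $b\ge b_0$, for any fixed $b_0>0$;

ii) the drift-diffusion model $\Phi\big((\beta t-\nu)/(\sigma\sqrt t)\big)$, with $\beta,\nu,\sigma>0$, where $\Phi$ is the standard normal distribution function.

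*Proof:* In i), $f'$ is proportional to $\cosh^{-2}((at-b)/2)$. Since $\cosh(x+y)\ge\cosh x\cosh y$ for $x,y\ge0$, we may take $\eta=\tanh^2(\varepsilon b_0/2)$.

In ii), put $t=(\nu/\beta)e^y$ and $c=\beta\nu/\sigma^2$. Then
$$E(y):=\frac{d\ln f'}{dy}=-c\sinh y-A(y),\qquad A(y)=1-\tfrac12\tanh(y/2).$$
For $y\ge0$ we have $E\le-1/2$. For $y<0$ we have $A\ge1$ and $E=-A(1-B)$, where $B=c\sinh|y|/A$ satisfies $(\ln B)'\le-3/4$. Hence $E$ has a unique zero $y_0$, and $E(y_0+s)\le-\frac12(1-e^{-3s/4})$ for all $s\ge0$. Integrating over an interval of length $\ln(1+\varepsilon)$ gives an $\eta$ that does not depend on the parameters. ∎

### C. The operator's problem

An operator with task set $S$ and shift $T$ solves
$$\text{maximize }\sum_{j\in S}f_j(t_j)\quad\text{subject to }\sum_{j\in S}t_j=T,\quad t\ge0.\tag{2}$$
Each task has a requirement $m_j\ge t_j^{\inf}$.

- $S$ is *served* at $T$ if $|S|=1$ or some optimal allocation has $t_j\ge m_j$ for all $j$.
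- $S$ is *touched* at $T$ if some optimal allocation has $t_j>0$ for all $j$.

The problem in [1] is stated for touched sets. Its analysis treats them as served sets with $m_j=t_j^{\inf}$. The two notions differ, because one task may stop on its convex part; compare [5]. Two tasks cannot, since moving time between them would increase the utility. We treat both notions.

Running times count real arithmetic operations, including logarithms and integer parts, and evaluations of $f_j$, $f_j'$, $d_j$ and $\psi_j$. All linear programs below have rational data of polynomial length.

### D. Rounding fractional assignments

We use the rounding of Shmoys and Tardos [13]. Let $x_{ij}$ be a fractional assignment of jobs $j$ to machines $i$, with machine-dependent costs and with machine-dependent sizes at most 1. One can find in polynomial time an integral assignment, supported on $x$, of no greater cost. Each machine's load increases by at most 1, and machine $i$ receives at most $\lceil\sum_jx_{ij}\rceil$ jobs.

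## III. OPTIMAL ALLOCATIONS OF A SINGLE OPERATOR

The first statement below is essentially [1, Lemma 7]. The second is a converse up to one task.

**Lemma 3 (Common penalty rate):** Let $\psi=\min_{j\in S}\psi_j$.

i) If $p\le\psi$ and $\sum_{j\in S}d_j(p)\le T$, then (2) has a unique solution, and it satisfies $t_j\ge d_j(p)$ for all $j$.

ii) If $S$ is touched at $T$, then $\sum_{j\in S\setminus\{i\}}d_j(\psi)\le T$ for some $i\in S$.

*Proof:* For i), choose $\lambda\le p$ with $\sum_j d_j(\lambda)=T$. This allocation maximizes every term $f_j(t_j)-\lambda t_j$, so it is optimal. Any other optimum also maximizes every term, so it has $t_j\in\{0,d_j(\lambda)\}$. The budget constraint excludes $0$.

For ii), take a positive optimum $t$, with common derivative $\lambda=f_j'(t_j)$. If $\lambda\le\psi$, then all tasks but at most one have $t_j=d_j(\lambda)\ge d_j(\psi)$, and we are done.

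If $\lambda>\psi$, choose $i$ with $\psi_i=\psi$. By unimodality, $f_j'>\psi$ on $[t_j,d_j(\psi))$. If the claimed inequality failed, the time $t_i$ could be given to the other tasks within these intervals. They would gain more than $\psi t_i\ge f_i(t_i)$, a contradiction. ∎

The exceptional task in ii) can double the number of operators, so an approximation scheme needs a finer test. Let $|S|\ge2$, and let $t$ be a feasible allocation with $t_j\ge t_j^{\inf}$ and $f_j'(t_j)=\lambda$ for all $j$. For $x\in[0,t_i]$, define the *opportunity cost* $P_i(x)\in(0,\lambda]$ by
$$\sum_{j\in S\setminus\{i\}}d_j(P_i(x))=T-x.$$
The function $P_i$ is strictly increasing.

**Lemma 4 (Single-task deviations):** If $t$ is optimal, then
$$f_i(t_i)-f_i(u)\ge\int_u^{t_i}P_i(x)\,dx\qquad\text{for all }i\in S,\ u\in[0,t_i).\tag{3}$$
If all these inequalities are strict, then $t$ is the unique optimum.

*Proof:* Let $G_B(y)$ be the largest gain from giving $y$ additional units of time to the tasks in $B$. These tasks are on their concave parts. So $G_B$ is concave with $G_B(0)=0$, and hence subadditive. The best distribution equalizes derivatives, so the integral in (3) equals $G_{S\setminus\{i\}}(t_i-u)$. This proves the first claim.

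Now let $u\ne t$ be a feasible allocation, and put $A=\{i:u_i<t_i\}$. The tasks outside $A$ gain at most
$$G_{S\setminus A}\Big(\sum_{i\in A}(t_i-u_i)\Big)\le\sum_{i\in A}G_{S\setminus\{i\}}(t_i-u_i).$$
By the strict form of (3), this is less than the loss of the tasks in $A$. ∎

## IV. BIN-PACKING WITH GROWING ITEMS

### A. Problem description

Fix a dimension $D$, a number of *modes* $Q$, and a *lag* $H\ge0$. There are $N$ items and $n$ *stages*. Item $j$ has a release stage $r_j$. At stage $\tau$ and in mode $k$ it has size $s_j(\tau,k)\in[0,1]^D\cup\{\infty\}$. We assume that

- $s_j(\tau,k)=\infty$ unless $r_j\le\tau\le n$;
- $s_j(\tau,k)$ is coordinatewise non-decreasing in $\tau$ for $\tau\ge r_j+H$.

A bin chooses a stage and a mode. It holds items whose sizes sum to at most its capacity in every coordinate. An item may also be left *alone*. The cost of a packing is the number of bins plus the number of lone items. Let OPT be the least cost with capacity 1.

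Fix $\delta>0$ with $1/\delta$ an integer. In this section, $O(\cdot)$ hides constants that depend only on $\delta,D,Q,H$.

The *volume* $v_j(\tau)$ is $\min\{1,\min_k\|s_j(\tau,k)\|_\infty\}$, rounded up to a multiple of $1/N$. The volumes in a bin of capacity 1 sum to at most $D+1$. Conversely, any set $X$ can be packed at stage $\tau$ at cost at most
$$2\sum_{j\in X}v_j(\tau)+Q.\tag{4}$$
To do so, leave the items of volume 1 alone, group the rest by their best mode, and apply next fit.

### B. Patterns and weights

Let $G=D/\delta$, $U=\{0,1/G,\dots,1\}^D$ and $\rho=\delta/|U|$. A *type* $\theta$ consists of a mode $k_\theta$, a vector $g_\theta$, and a label, small or large. Small types have $g_\theta\in\rho U$. Large types have $g_\theta\in\{0,\rho/G,\dots,1\}^D$.

The *amount* $a_j(\theta,\tau)$ is the least $a$ with $s_j(\tau,k_\theta)\le a\,g_\theta$. Here $a$ ranges over $\{1/N,2/N,\dots,1\}$ for a small type and over $\{1\}$ for a large type. The amount is $\infty$ if no such $a$ exists.

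A *pattern* is an integer vector $\kappa$, supported on the types of one mode, such that
$$0\le\kappa_\theta\le D/\rho+1,\qquad\sum_\theta\kappa_\theta g_\theta\le(1+3\delta)\mathbf 1.$$
There are $O(1)$ types and patterns. A *patterned bin* is a stage together with a pattern. It has one *slot* of capacity $\kappa_\theta$ for each type with $\kappa_\theta>0$. The load of a slot is the total amount assigned to it.

**Lemma 5 (Patterns):**

i) The items of any bin of capacity 1 fit into the slots of a patterned bin at the same stage.

ii) Suppose that the items are split fractionally between the slots of given patterned bins, within capacity, and *rejection*, which costs $c_j$ for item $j$. Then we can efficiently find an integral assignment of no greater rejection cost that fits in bins of capacity $1+4\delta$.

*Proof:* For i), consider an item of size $s$, and let $\sigma=\|s\|_\infty$. If $\sigma>\rho$, round $s$ up to a large type. Otherwise round $s/\sigma$ up to $u\in U$, with $u=0$ if $\sigma=0$, and use the small type $\rho u$. In both cases the amount $a$ satisfies
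$$a\le\sigma/\rho+1/N,\qquad a\,g_\theta\le s+(\sigma/G+\rho/N)\mathbf 1.$$
The norms in the bin sum to at most $D$, so the vectors $a\,g_\theta$ sum to at most $(1+2\delta)\mathbf 1$. Rounding the total amount of each small type up to an integer adds at most $|U|\rho=\delta$.

For ii), apply Section II-D. The machines are the slots, together with a rejection machine on which all sizes are zero. Large slots do not overflow, since all their amounts equal 1. Each small slot overflows by at most 1, which adds at most $|U|\rho=\delta$ to its bin. ∎

**Lemma 6 (Weights):** We can efficiently compute weights $w(\tau)\ge0$, with $\sum_\tau w(\tau)=O(\mathrm{OPT})$, that have the following property. For $M\ge1$, the items released in any interval of stages of weight at most $M$ can be packed efficiently at cost $O(M)$.

*Proof:* For a set $P$ of stages containing $n$, let $p(j)$ be its first element that is at least $r_j$. Put
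$$v_j^P=\min\{v_j(\tau):p(j)\le\tau\le p(j)+H\}.$$
A shortest-path computation finds the set $P$ that minimizes $|P|+\sum_jv_j^P$.

To bound the minimum, let $P$ consist of $n$ and all stages in $[\tau-H,\tau]$, for each stage $\tau$ of an optimal bin. Consider an item $j$ of that bin. Either $p(j)=r_j\ge\tau-H$, or $r_j+H\le p(j)+H\le\tau$. In both cases $v_j^P\le v_j(\tau)$. A lone item contributes at most 1. So the minimum is $O(\mathrm{OPT})$.

With the minimizing $P$, set $w(\tau)=\mathbf 1(\tau\in P)+\sum_{j:r_j=\tau}v_j^P$. The items released in an interval of weight at most $M$ have at most $M+1$ distinct values $p(j)$. Apply (4) at the at most $(M+1)(H+1)$ stages where their minima are attained. ∎

### C. Approximate solution

Let $R$ be a large integer constant. For $\ell\ge1$, the set $C_\ell$ of *cuts* consists of stage 1 and every stage $\tau$ at which $\lfloor R^{-2\ell}\sum_{\tau'\le\tau}w(\tau')\rfloor$ increases. Then $C_1\supseteq C_2\supseteq\cdots$. Each $C_\ell$ divides the stages into intervals that begin at its cuts.

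Fix $\ell\in\{1,\dots,R\}$ and put $M=R^{2\ell}$. We use the following terms.

- The intervals of $C_\ell$, $C_{\ell+1}$ and $C_{\ell+2}$ are *blocks*, *groups* and *sections*. A group contains at most $R^2$ blocks.
- A block *owns* the items released in it after its first stage. Those stages have total weight less than $M$, so these items can be packed at cost $O(M)$.
- A *depot* is a stage in $[\sigma,\sigma+H]$ for some $\sigma\in C_{\ell+2}$.
- A *zone* is either a single depot or the non-empty set of non-depot stages of a group.
- A *pool* is a pair $(Z,\theta)$ of a zone and a type. The amount of item $j$ in it is $\max_{\tau\in Z}a_j(\theta,\tau)$.
- A *plan* for a block is a list of at most $RM$ patterned bins at its non-depot stages. Its cost is its length. Each block also has a special plan $\bot$, which packs all owned items by Lemma 6, costs $O(M)$, and has no slots.

The rejection cost of item $j$ is
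$$c_j=\min\big\{1,\ 2\min\{v_j(\tau):\beta\le\tau\le\beta+H,\ \beta\in C_\ell\}\big\}.$$
By (4), any set of rejected items can be packed for its total rejection cost plus $O(|C_\ell|)$.

The linear program $\mathrm{LP}_\ell$ has three kinds of non-negative variables.

1. Each plan $\Sigma$ has a variable $y_\Sigma$. These sum to 1 in each block.
2. The variable $z_{Z,\kappa}$ counts additional bins with pattern $\kappa$ in zone $Z$.
3. For each plan $\Sigma\ne\bot$, each item owned by its block splits a mass $y_\Sigma$ among the slots of $\Sigma$, the pools, and rejection. Each unowned item splits a mass 1 among the pools and rejection. Only finite amounts may be used.

A slot of capacity $\kappa_\theta$ in $\Sigma$ may carry load at most $\kappa_\theta y_\Sigma$. The unused part is its *surplus*. Each pool must satisfy
$$\operatorname{load}(Z,\theta)\le\sum_\kappa\kappa_\theta z_{Z,\kappa}+\big(\text{total surplus of the type-}\theta\text{ slots in }Z\big).\tag{5}$$
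The objective is to minimize $\sum_\Sigma\operatorname{cost}(\Sigma)y_\Sigma+\sum z_{Z,\kappa}$ plus the rejection cost. Since $RM$ is a constant, the program has polynomial size.

**Algorithm 1** Packing growing items

1. For each list of at most $R^{2R+4}$ patterned bins, find the cheapest fractional assignment with all rejection costs equal to 1. Round it by Lemma 5, and leave the rejected items alone.
2. For each $\ell\in\{1,\dots,R\}$:
   - (a) Solve $\mathrm{LP}_\ell$, and delete the plans with $y_\Sigma=0$.
   - (b) Fix $z$, the splits of the unowned items, and the proportions in which each plan splits its items. Find a basic optimal solution of the remaining program in $y$.
   - (c) Open every plan with $y_\Sigma>0$, and open $\lceil z_{Z,\kappa}\rceil$ bins with pattern $\kappa$ in each zone $Z$. Remove the items packed by an open plan $\bot$.
   - (d) Assign the remaining items by Lemma 5, and pack the rejected ones.
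3. Return the cheapest packing found.

**Theorem 7 (Growing items):** For fixed $D,Q,H,\delta$ and a sufficiently large constant $R$, Algorithm 1 runs in polynomial time. It returns a packing with capacity $1+4\delta$ and cost at most $(1+\delta)\mathrm{OPT}$.

*Proof:* If $\mathrm{OPT}\le R^{2R+4}$, then step 1 achieves cost at most OPT by Lemma 5. Otherwise, Lemma 6 gives
$$|C_i|=O(\mathrm{OPT}/R^{2i})\qquad\text{for }i\le R+2.\tag{6}$$

*Choice of the level.* Fix an optimal packing, and convert its bins to patterned bins by Lemma 5. Let $\tau_j$ be the stage of the bin that holds $j$. Call $j$ *local* if $[r_j,\tau_j]$ misses $C_\ell$, *distant* if it meets $C_{\ell+2}$, and *intermediate* otherwise.

An item is intermediate for at most two values of $\ell$. So we may fix $\ell\le R$ for which the volumes $v_j(\tau_j)$ of the intermediate items sum to $O(\mathrm{OPT}/R)$.

A local item is owned by the block containing $\tau_j$. A distant item has $r_j\le\sigma$, where $\sigma$ is the first stage of the section containing $\tau_j$. Its amounts are therefore non-decreasing from stage $\sigma+H$ on.

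*Value of the program.* We construct a solution of cost $(1+O(1/R))\mathrm{OPT}$.

First reject the lone and the intermediate items. For an intermediate item, choose $\beta\in C_\ell\cap[r_j,\tau_j]$. The stage $\min\{\tau_j,\beta+H\}$ shows that $c_j\le2v_j(\tau_j)$. The added cost is $O(\mathrm{OPT}/R)$.

Next, represent the bins at depots by the variables $z$, and send their items to the corresponding pools.

If a block has more than $RM$ bins at non-depot stages, choose its plan $\bot$ and withdraw its owned items from wherever they are. These bins now hold only distant items. Move them to the depot $\sigma+H$ of their section and represent them by $z$. No amount increases. There are at most $\mathrm{OPT}/(RM)$ such blocks, so the added cost is $O(\mathrm{OPT}/R)$.

Every other block takes its non-depot bins as its plan and keeps the local items in their slots. It remains to send the distant items of these bins to pools.

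Fix a type $\theta$ and a section with non-depot zones $Z_1,\dots,Z_g$, in order. Put $Z_0=\{\sigma+H\}$. Let $L_i$ be the total amount of the distant items that occupied type-$\theta$ slots of the plans in $Z_i$. These slots have total surplus at least $L_i$, and
$$L_i\le\Lambda:=R^2\cdot RM\cdot(D/\rho+1).$$
Add $\Lambda$ bins at $Z_0$, each with one slot of type $\theta$ and capacity 1. For every $i$,
$$L_1+\dots+L_i\le\Lambda+L_1+\dots+L_{i-1}.$$
Taking the zones in order, we can therefore assign the items from $Z_i$ fractionally to the pools of $Z_0,\dots,Z_{i-1}$. Every stage of these zones lies in $[r_j+H,\tau_j]$, so no amount increases. By (6), the bins added over all types and sections number
$$O(R^3M)\cdot O\big(\mathrm{OPT}/(R^4M)\big)=O(\mathrm{OPT}/R).$$

*Rounding.* By (6), the number of pools is $F=O(\mathrm{OPT}/(R^2M))$. The program in step 2(b) has one equation per block and one inequality (5) per pool. Every block has at least one positive variable. Hence, in a basic solution, the blocks with more than one positive variable have at most $2F$ of them in total.

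Opening all these plans adds $O(F\cdot RM)=O(\mathrm{OPT}/R)$ to the cost. Rounding $z$ up adds $O(F)$.

By (5), the load of each pool can now be spread over the free capacity of the open slots of its type and zone. An item's amount in such a slot is at most its amount in the pool. So Lemma 5 applies. Packing the rejected items adds $O(|C_\ell|)=O(\mathrm{OPT}/R)$.

The total cost is $(1+O(1/R))\mathrm{OPT}$. The hidden constant does not depend on $R$, so a large enough $R$ completes the proof. ∎

## V. HYBRID BIN-PACKING PROBLEM

### A. Problem description

Consider $N$ tasks with sigmoid utilities $f_j$ and requirements $m_j\ge t_j^{\inf}$. Let $K^*(T)$ be the least number of sets in a partition of the tasks into sets served at $T$. Define $K^0(T)$ likewise for touched sets. Clearly $K^0(T)\le K^*(T)$.

### B. Uniformly diminishing returns

Whether a task keeps its time depends on all the other tasks of its operator. We remove this dependence by letting each bin announce an upper bound on its total demand curve. Each task can then be tested against the announcement separately.

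Scale time so that $T=1$. Let $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and put $T'=1+10\varepsilon\le2$. Take $\eta$ from Definition 1, set $q=1-\eta$, and fix an integer $h$ with $q^h\le\varepsilon\eta/2$. Write $\tilde d_j=\min\{d_j,2\}$.

An *announcement* $(\mu,k)$ has two parts:

- an integer power $\mu$ of $q$, which defines the rates $p_a=q^a\mu$ for $a=0,\dots,h$;
- a mode $k=(k_0,\dots,k_h)$, with entries in $\{\varepsilon,2\varepsilon,\dots,4,\infty\}$ and $(1+\varepsilon)k_0\le T'$.

The rate $p_a$ *qualifies* for a task $i$ and a time $x$ if
$$(1+\varepsilon)k_a-\tilde d_i(p_a)+x\le T'.$$
Let $\bar P_i(x)$ be the least qualifying rate, or $\mu$ if there is none. Task $i$ *accepts* the announcement if $\mu\le f_i'(m_i)$ and
$$f_i(d_i(\mu))-f_i(u)\ge\int_u^{d_i(\mu)}\bar P_i(x)\,dx\qquad\text{for all }u\in[0,d_i(\mu)].\tag{7}$$
This test takes $O(h)$ evaluations. Indeed, $\bar P_i$ is a step function, and on a step of value $p$ it suffices to check the endpoints and $d_i(p)$.

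**Lemma 8 (Accepted sets are served):** Let $|S|\ge2$. Suppose that all tasks in $S$ accept $(\mu,k)$ and that $\sum_{j\in S}\tilde d_j(p_a)\le(1+\varepsilon)k_a$ for all $a$. Then for every shift $T''\ge T'$, problem (2) has a unique solution, and it meets all requirements.

*Proof:* The inequality for $a=0$ gives $\sum_j\tilde d_j(\mu)\le T'\le2$, so none of these demands is truncated. Choose $\lambda\le\mu$ with $\sum_jd_j(\lambda)=T''$, and put $t_j=d_j(\lambda)\ge m_j$. We verify the strict form of (3).

For $x\in[d_i(\mu),t_i)$ we have $f_i'(x)\ge\lambda>P_i(x)$.

Let $0<x\le d_i(\mu)$. If $p_a$ qualifies, then $\sum_{j\ne i}\tilde d_j(p_a)\le T'-x<2$. Again nothing is truncated, so $P_i(x)\le p_a$. Since also $P_i\le\mu$, we get $P_i(x)\le\bar P_i(x)$. This inequality is strict at all but finitely many $x$, because $P_i$ is strictly increasing and $\bar P_i$ takes finitely many values.

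Together with (7), these bounds give the strict form of (3). Lemma 4 completes the proof. ∎

**Lemma 9 (Served sets are accepted):** Let $S$ be served at $T=1$, with $|S|\ge2$. Then all its tasks accept some announcement that satisfies $\sum_{j\in S}\tilde d_j(p_a)\le k_a$ for all $a$.

*Proof:* Let $t^*$ be an optimum that meets the requirements. Let $\lambda$ be its common derivative and $P_i$ its opportunity costs. Put $\Delta(p)=\sum_{j\in S}d_j(p)$, so that $\Delta(\lambda)=1$.

Let $\mu$ be the largest power of $q$ with $\Delta(\mu)\ge1+\varepsilon$. Then $\mu<\lambda\le f_i'(m_i)$ for all $i\in S$. By (1),
$$\Delta(\mu)\le(1+\varepsilon)^2,\qquad\Delta(q\mu)\le(1+\varepsilon)^3\le1+5\varepsilon.$$
Let $k_a$ be $\sum_j\tilde d_j(p_a)$ rounded up to a multiple of $\varepsilon$, or $\infty$ if this sum exceeds 4. For finite $k_a$, the value $(1+\varepsilon)k_a$ exceeds the sum by at most $5\varepsilon$. Hence $k$ is a mode, and
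$$p_a\text{ qualifies for }(i,x)\quad\text{whenever}\quad\sum_{j\ne i}d_j(p_a)+x\le1+5\varepsilon.\tag{8}$$
Note that the condition in (8) forces $k_a$ to be finite, since $\tilde d_i\le2$.

Fix $i$, and put $t_i=d_i(\mu)\le2$. Extend $P_i$ to $(t_i^*,t_i]$ by the value $\mu$. On that interval $f_i'\ge\mu$, so Lemma 4 gives
$$F(u):=f_i(t_i)-f_i(u)\ge\int_u^{t_i}P_i(x)\,dx\qquad\text{for }u\in[0,t_i].\tag{9}$$

Next, $P_i(x)\ge\mu$ whenever $x\ge t_i-\varepsilon$. For $x\le t_i^*$, this follows from $\sum_{j\ne i}d_j(\mu)\ge1+\varepsilon-t_i\ge1-x$. Therefore
$$F(u)\ge\mu\min\{t_i-u,\varepsilon\}\ge\frac{\varepsilon\mu}{2}(t_i-u)\ge\frac{p_h}{\eta}(t_i-u).\tag{10}$$

Finally, we claim that
$$\bar P_i(x)\le qP_i(x)+p_h\qquad\text{on }[0,t_i].\tag{11}$$
By (8), the rate $p_1=q\mu$ qualifies throughout $[0,t_i]$. This settles the case $P_i(x)\ge\mu$. Otherwise $x\le t_i^*$. Let $p$ be the largest power of $q$ that is at most $qP_i(x)$. By (1), $\sum_{j\ne i}d_j(p)\le(1+\varepsilon)^2(1-x)$. So $\max\{p,p_h\}$ qualifies by (8), which proves (11).

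Integrating (11) and using (9) and (10), we obtain $\int_u^{t_i}\bar P_i\le qF(u)+\eta F(u)=F(u)$. This is (7). ∎

**Theorem 10 (Approximation scheme):** Fix a family of sigmoid functions with uniformly diminishing returns, and fix $\varepsilon_0>0$. For utilities from this family and any requirements $m_j\ge t_j^{\inf}$, a deterministic polynomial-time algorithm finds a partition such that:

i) it has at most $(1+\varepsilon_0)K^*(T)$ sets;

ii) every set is served at $(1+\varepsilon_0)T$, and its optimal allocation is unique.

*Proof:* Take $\varepsilon\le\varepsilon_0/10$ above, and put $\pi_j=\min\{\psi_j,f_j'(m_j)\}$. We need two facts.

- If $\mu\le\pi_j$, then $j$ accepts $(\mu,k)$ for every mode. Indeed, $\bar P_j\le\mu$, and $d_j(\mu)$ maximizes $f_j(t)-\mu t$.
- If $j$ accepts $(\mu,k)$, then $\mu\le q^{-h}\pi_j$. Indeed, (7) with $u=0$ gives $\psi_j\ge p_h$.

Form an instance of Section IV with $D=h+1$, $H=h$, and the modes above. Its stages are the powers of $q$ in $\bigcup_j(q\pi_j,q^{-h}\pi_j]$, in decreasing order. There are at most $(h+1)N$ of them. Task $j$ is released at the largest power that is at most $q^{-h}\pi_j$. Set
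$$s_j(\mu,k)=\big(\tilde d_j(p_a)/k_a\big)_{a=0}^h$$
if $j$ accepts $(\mu,k)$ and all entries are at most 1. Otherwise set $s_j(\mu,k)=\infty$. From $h$ stages after the release on, we have $\mu\le\pi_j$, so the sizes are non-decreasing as required.

By Lemma 9, a served set $S$ with $|S|\ge2$ fits in a bin for some announcement $(\mu,k)$. Let $\pi=\min_{j\in S}\pi_j$. If $\mu$ is not a stage, then $\mu\le q\pi$. In that case raise $\mu$ to the largest power of $q$ that is at most $\pi$. This is a stage, all tasks still accept, and no size increases. Singletons may be left alone. Hence $\mathrm{OPT}\le K^*(T)$.

Apply Theorem 7 with $\delta=\varepsilon/4$, and give each bin and each lone task its own operator. Statement i) follows, and Lemma 8 gives ii). ∎

### C. Arbitrary sigmoid functions

**Theorem 11 (Arbitrary sigmoids):** Fix $\varepsilon>0$, and let $m_j=t_j^{\inf}$. For arbitrary sigmoid utilities, a deterministic polynomial-time algorithm finds a partition into at most $(2+\varepsilon)K^0(T)$ sets. Each set is served, and hence touched, at $(1+\varepsilon)T$.

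*Proof:* Take $D=Q=1$ and $H=0$. The stages are the distinct critical penalty rates, in decreasing order. Task $j$ is released at $\psi_j$. At a rate $p\le\psi_j$ its size is $d_j(p)/T$, or $\infty$ if this exceeds 1.

By Lemma 3 ii), each touched set is the union of one lone task and at most one bin. So $\mathrm{OPT}\le2K^0(T)$. Apply Theorem 7 with $\delta\le\varepsilon/4$, followed by Lemma 3 i). ∎

## VI. LIMITS OF APPROXIMATION

We use two published hardness results.

**(A)** For each fixed $K\ge2$, it is NP-hard to distinguish the following hypergraphs [14]: those with a vertex $K$-coloring in which every edge contains all $K$ colors, and those in which every 2-coloring leaves an edge monochromatic.

**(B)** Consider three-dimensional matching on three sets of size $n$, with each element in a bounded number of triples. For some constant $c>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-c)n$ triples [15].

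**Theorem 12 (Lower bounds):** Let $m_j=t_j^{\inf}$. Unless P = NP, no polynomial-time algorithm achieves any of the following:

i) a constant factor below $3/2$ relative to $K^*(T)$, with sets served at $T$, even for Pew's model with $b\ge1$;

ii) a constant factor below 2 relative to $K^0(T)$, for arbitrary sigmoids, with each set touched at some shift in $[T,4T/3]$;

iii) the factor $1+\varepsilon_1$ relative to $K^*(T)$, for arbitrary sigmoids, with sets served at $(1+\varepsilon_1)T$, where $\varepsilon_1>0$ is an absolute constant.

*Proof of i):* Take an instance of Partition with positive integers $n_1,\dots,n_N\le B$ that sum to $2B$. Let $T=B+1/2$, $a_j=A=64N^2B$, and $b_j=An_j$. Then $t_j^{\inf}=n_j$, so $K^*(T)\ge3$ if there is no equal split.

On the other hand, $\psi_j\ge p:=1/(4B)$, and
$$d_j(p)\le n_j+\ln(4AB)/A\le n_j+1/(2N).$$
By Lemma 3 i), an equal split gives $K^*(T)\le2$. ∎

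In the other two constructions $T=1$, and we specify each $f'$ on $[0,2]$ by a unimodal step function. To obtain a sigmoid, replace each jump by a ramp of width $\xi$ that starts at the jump. Tilt each flat piece by at most $\xi$ to make the function strictly unimodal, and append a tail that decreases to zero. All comparisons below hold with a margin for a sufficiently small rational $\xi$ of polynomial length. We omit terms that vanish with $\xi$.

*Proof of ii):* Take a hypergraph from (A), with $n$ vertices and edges $E_1,\dots,E_g$. Put $\alpha_i=(8n)^{-i}$ and $L_i=50(100/\alpha_g)^i$. Create three kinds of tasks.

- There are $K$ *anchors*. Their derivative is 0 up to $0.7$, then 100 up to $0.75$, and then 1.
- There are $K$ *sinks*, convex on $[0,2]$. Their derivative starts at 2 and jumps to $L_i$ at $1-\alpha_i/2$, for $i=1,\dots,g$.
- Each vertex $v$ has a *key*. Its derivative is $2L_g$ up to $\alpha_{g+1}$, and it is 1 beyond $\alpha_1$. On $(\alpha_{i+1},\alpha_i]$ it is $2L_i$ if $v\in E_i$, and $2L_{i-1}$ otherwise.

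Suppose that the $K$-coloring exists. Give each operator an anchor, a sink, and the keys of one color, and consider an optimum of (2). The sink's derivative is at least 2. So the anchor gets at most $0.75$, the keys get at most $n\alpha_1=1/8$ in total, and the sink gets positive time $x$.

If $x>1-\alpha_1/2$, take the largest $i\le g$ with $x>1-\alpha_i/2$. A key of $E_i$ then has derivative at least $2L_i$, while the sink's derivative is at most $L_i$. This contradicts optimality. So the sink's derivative is 2, and every key gets positive time.

If the anchor had no time, moving $0.75$ to it from the sink would gain 5 and lose $1.5$. Thus the set is touched, and $K^0(1)\le K$.

Conversely, consider a set of at least two tasks with a positive optimum at a shift in $[1,4/3]$. At most one task is on its convex part, so the set has at most one sink. An anchor with less than $0.7$ would have derivative near 0. Every other task would then also be an anchor on its convex part, which is impossible. So each anchor gets at least $0.7$, and the set has at most one anchor.

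Suppose that the set has both an anchor and a sink. The sink gets less than $0.64$, so the common derivative is 2 and each key gets at least $\alpha_1$. If the keys miss an edge $E_i$, cut each key to $\alpha_{i+1}$, cut the anchor to 0, and give the freed time to the sink. The loss is at most $3L_{i-1}$. The sink reaches at least $1-\alpha_i/8$ and gains at least $L_i\alpha_i/4\ge25L_{i-1}$, a contradiction.

So the keys of such a set meet every edge. Two such sets would give a 2-coloring with no monochromatic edge. If no such coloring exists, at least $2K-1$ operators are needed. Since $K$ is arbitrary, ii) follows. ∎

*Proof of iii):* Take an instance of (B) on sets $W,X,Y$. Call the members of $W$ *hosts* and those of $X\cup Y$ *guests*. A guest is a *neighbor* of a host if they share a triple. Color the hosts with a constant number of colors, so that no guest has two neighbors of one color.

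For each host, list the pairs of its neighbors that do not form a triple with it. Pad these lists with empty entries to a common constant length $J\ge1$.

We define a sequence of *checkpoints* $r=1,\dots,r_{\max}$. Each color contributes two phases, which run through its hosts in opposite orders. In each of these phases, a host has $J$ consecutive checkpoints.

Number the phases $\varphi=0,1,\dots$ and put $B_\varphi=(4J+2)\varphi$. If $r$ is the $a$-th checkpoint of host $w$ in phase $\varphi$, its height is $h_r=B_\varphi+2a$. The *level* $l_z(r)$ of a guest $z$ is

- $h_r+1$, if $z$ is in the $a$-th listed pair of $w$;
- $h_r$, if $z$ is any other neighbor of $w$;
- $B_\varphi$, if $z$ has a neighbor that comes later in this phase;
- $B_{\varphi+1}$, otherwise.

Levels are bounded by a constant and are non-decreasing in $r$. Set $l_z(0)=0$.

Two guests $z,z'$ form a triple with $w$ if and only if
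$$l_z(r)+l_{z'}(r)\le2h_r+1\quad\text{at every checkpoint }r\text{ of }w.\tag{12}$$
For two neighbors of $w$ this is immediate. A non-neighbor has level $B_{\varphi+1}$ in one of the two phases of $w$, and $B_\varphi+B_{\varphi+1}\ge2h_r+2$.

Choose a constant $\gamma\le1/100$ so that $u_r:=0.6-\gamma(2h_r+3/2)\ge\gamma$ for all $r$. Put $\Gamma=16/\gamma$ and $\lambda=\Gamma^{2r_{\max}+1}+1$. The tasks are as follows.

- Guest $z$ has inflection point $0.2$ and derivative $2\lambda$ up to that point. Its derivative is $\lambda-\Gamma^{2r-1}$ between $0.2+\gamma l_z(r-1)$ and $0.2+\gamma l_z(r)$. It is 1 after the last of these intervals.
- Host $w$ has derivative $\lambda-\Gamma^{2r}$ at $x$, where $r$ is its last checkpoint with $x\le u_r$. If there is no such checkpoint, the derivative is $\lambda$. Its inflection point is $0.6-\gamma$.

A triple is served at shift 1. To see this, suppose that an optimum gives the host $x<0.6-\gamma$. If the host's derivative is $\lambda$, then some guest is beyond $0.2$ and has a smaller derivative. If it is $\lambda-\Gamma^{2r}$, then the guests have at least $1-u_r$ in total. By (12), some guest $z$ is beyond $0.2+\gamma l_z(r)$ and has derivative at most $\lambda-\Gamma^{2r+1}$. Both cases contradict optimality. Each guest also gets at least $0.2$, since its derivative before that point is $2\lambda$. A perfect matching therefore gives $K^*(1)\le n$.

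Now consider a set served at a shift of at most $1+\gamma/4$. The requirements allow either at most five guests, or one host and at most two guests.

Suppose that the set has a host and two guests that violate (12) at $r$. Reduce the host's time to $u_r-\gamma/4$. The guests can absorb all the freed time at rate at least $\lambda-\Gamma^{2r-1}$. The host loses at rate at most $\lambda$, and at rate at most $\lambda-\Gamma^{2r}$ over a length $\gamma/4$. The net gain is at least $\Gamma^{2r}\gamma/4-2\Gamma^{2r-1}>0$, a contradiction.

So a host with two guests is always a triple. If every matching has at most $(1-c)n$ triples, then at least $cn$ guests lie in sets without a host, and at least $(1+c/5)n$ operators are needed. Any $\varepsilon_1<\min\{\gamma/4,c/5\}$ proves iii). ∎

## VII. CONCLUSIONS AND FUTURE DIRECTIONS

With any fixed amount of overtime, the number of operators needed to serve all tasks can be approximated arbitrarily well, provided that the utilities have uniformly diminishing returns. Unless P = NP, neither hypothesis can be removed. For arbitrary sigmoids and the weaker goal of giving each task non-zero time, the threshold under small overtime is 2.

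Several questions remain. We have not determined the best factor without overtime, or the best factor for served sets with arbitrary sigmoids. The lower bound of 2 uses specially constructed utilities, so a better factor for touched sets may be possible under the two standard models. It would also be useful to have a scheme whose exponent does not depend on $\varepsilon$, or one that needs overtime but no additional operators.
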